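\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{prop}{\bf Proposition}
\newtheorem{assum}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title{A Near-Linear Lower Bound on the Message Size of Resilient
Observers with Dissipative Blended Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed median observer of Lee, Kim, and Shim estimates an
$n$-dimensional state under sensor attacks while each node transmits only
$n$ numbers, provided that the unobservable subspaces of the sensors share
a basis. We show that, without this proviso, the message size can be forced
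up to nearly the number $N$ of sensors. For each $\alpha\in(0,1/2)$ and all
large $N$, we construct a static plant of dimension $n=N^{o(1)}$, observable
from any $n$ of its $N$ scalar sensors, for which tolerating $\alpha N$
attacked sensors requires messages of $\Omega(N/\log N)$ real numbers.
The bound applies to time-invariant, diffusively coupled observers driven by
linearly filtered readings. Their local dynamics must be one-sided Lipschitz
and fixed before the coupling gain, their blended dynamics dissipative, and
their settling time uniform in the gain. The nonlinearities are otherwise
arbitrary. For globally Lipschitz observers with contractive blended
dynamics, no condition on the settling time is needed. The bound is tight up
to the logarithm, and dissipativity cannot be omitted.
\end{abstract}

\begin{IEEEkeywords}
resilient state estimation, sensor attacks, blended dynamics, strong
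coupling, message size, lower bound
\end{IEEEkeywords}

\section{Introduction}

A sensor network under attack has to outvote its corrupted members, and it is
desirable that the vote be taken without sending every reading to every node.
To study when this is possible, consider the plant
\begin{equation}\label{eq:plant}
\dot x=0,\qquad y_i=C_ix+a_i,\qquad i\in\NN:=\{1,\dots,N\},
\end{equation}
with state $x\in\R^n$, scalar readings $y_i$, and locally bounded measurable
attack signals $a_i$. This is the case $A=0$, $B=0$ of the linear plants in
\cite{LKS}, so a lower bound for \eqref{eq:plant} limits every design that is
meant to cover that class.

\begin{assum}\label{as:q}
At most $q$ of the signals $a_i$ are not identically zero. \QEDB
\end{assum}

We consider observers of the form
\begin{subequations}\label{eq:obs}
\begin{align}
\dot z_i&=l_i(y_i-z_i),\label{eq:z}\\
\dot\xi_i&\in F_i(z_i,\xi_i)+\gamma\sum_{j\in\NN_i}(\xi_j-\xi_i),
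\quad \hat x_i=h(\xi_i),\label{eq:xi}
\end{align}
\end{subequations}
where $l_i>0$, $\xi_i\in\R^D$, and $\NN_i$ is the set of neighbors of node
$i$ in a connected undirected graph. The model is to be read as follows.
\begin{itemize}
\item The filter \eqref{eq:z} is the local partial observer of \cite{LKS}
for the plant \eqref{eq:plant}, up to scaling. Node $i$ transmits $\xi_i$,
and we call $D$ the \emph{message size}. Besides an estimate, $\xi_i$ may
hold any auxiliary variables.
\item The maps $F_i$ and $h$ may depend on all of $C_1,\dots,C_N$, on the
graph, on the required accuracy, and on a compact set known to contain $x$.
They are fixed before $\gamma$ is taken large. The network then follows its
\emph{blended dynamics} $\dot\xi\in\frac1N\sum_iF_i(z_i,\xi)$; see
\cite{LS20,LS21}.
\item As in \cite{LKS}, the adversary is omniscient, and its signals may vary
in time and have any size.
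\end{itemize}

No estimator, centralized or not, tolerates every attack allowed by
Assumption~\ref{as:q} unless the plant is $2q$-redundant observable
\cite{Fawzi}. For \eqref{eq:plant}, this is the following condition.

\begin{assum}\label{as:red}
Any $N-2q$ of the rows $C_i$ span $\R^{1\times n}$. \QEDB
\end{assum}

Lee, Kim, and Shim \cite{LKS} solve the problem with $D=n$, whatever $N$ and
$q$ are, by computing medians through the blended dynamics. In addition to
redundancy, they need a \emph{common basis}: one basis of $\R^n$ such that
the unobservable subspace of each sensor is spanned by a part of it. They
leave the gap between the necessary and the sufficient condition for further
study \cite[Remark~3]{LKS}. Mao and Tabuada \cite{MT} do without a common
basis by tracking a linear compression of all the readings. For
\eqref{eq:plant}, this idea gives $D=n+2q$, which is a constant fraction of
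the raw data when a constant fraction of the sensors may be attacked. One may
ask whether a better choice of nonlinearities, possibly with a few auxiliary
variables, combines the generality of \cite{MT} with the message size of
\cite{LKS}.

The known obstructions do not decide this. Counting dimensions shows that a
linear compression needs about $2q$ rows, but says nothing of nonlinear terms
that adapt to the shared state. The conditions of \cite{HMX} concern convex
estimators only. The problem is NP-hard in general \cite{MMST}, but this does
not restrict $D$, since $F_i$ and $h$ may be arbitrarily hard to evaluate.

This note gives a negative answer for observers that are one-sided Lipschitz,
have dissipative blended dynamics, and settle in a time that does not grow
with $\gamma$. For each $\alpha\in(0,1/2)$, we construct plants with
$n=N^{o(1)}$ on which such an observer needs $D=\Omega(N/\ln N)$ to tolerate
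$q=\lfloor\alpha N\rfloor$ attacks (Theorem~\ref{th:main}). This exceeds every
polynomial in $n$, and it is within a factor $O(\ln N)$ of $n+2q$. Any $n$
sensors of these plants determine the state. Thus the bound holds even if only
one sensor in a hundred is attacked and the redundancy is almost fifty times
what Assumption~\ref{as:red} asks for. If the observer is globally Lipschitz
and its blended dynamics is contractive, a smaller $D$ leads to a permanent
error from every initial condition (Theorem~\ref{th:contr}). To our knowledge,
no lower bound of this kind was known for nonlinear observers.

The construction borrows from lower bounds for statistical queries
\cite{Kearns}. Hiding a direction behind many nearly orthogonal projections
comes from \cite{DKS}, and it has been applied to corrupted regression in
\cite{DKPPS,DGKPX}. Periodic dependence on the hidden direction appears in
\cite{CLWE}, and imitating an oscillating function by a polynomial of low
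degree on most inputs is used in \cite{AW}. Those query bounds let an oracle
perturb each of a limited number of answers. In \eqref{eq:obs}, the sums are
exact, the sensors are fixed, and feedback evaluates a continuum of different
sums. We deal with exactness in Section~\ref{sec:sum} and with feedback in
Section~\ref{sec:main}. Section~\ref{sec:ex} shows that the result is nearly
tight and that dissipativity is needed.

\emph{Notation:} The Euclidean and maximum norms are $\|\cdot\|$ and
$\|\cdot\|_\infty$; for a function, $\|\cdot\|_\infty$ is the supremum of its
absolute value. The convex hull is $\co$, sums of sets are Minkowski sums, and
$\mathbf 1_E$ is the indicator of $E$. The second smallest eigenvalue of the
graph Laplacian is $\lambda_2>0$. The measure $\mu$ on $[-1,1]$ is the law of
$\cos\theta$ for $\theta$ uniform on $[0,\pi]$, and $\mu(g):=\int g\,d\mu$.
We use the fact that the mean of a bounded random vector lies in the convex
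hull of its range. Inequalities involving time derivatives hold for almost
all $t$.

\section{Hiding the State from Sums}\label{sec:sum}

We first set the dynamics aside. Suppose that node $i$ applies a fixed map
$\psi_i$ to its reading and that the network learns $\sum_i\psi_i(y_i)$
exactly. By switching among several readings, an attacked node can contribute,
on average, any point of the convex hull of the range of $\psi_i$. The next
theorem gives a plant on which the adversary can drive the sum to a value that
does not reveal the state.

\begin{thm}\label{th:sum}
For each $\alpha\in(0,1/2)$ there are $c,c',N_0>0$ such that, for each
$N\ge N_0$, there exist
\[
n\le\exp\big(c'\sqrt{\ln N}\,\ln\ln N\big),
\]
rows $C_1,\dots,C_N\in\R^{1\times n}$, any $n$ of which are linearly
independent, and a compact set $K\subset\R^n$ with the following property.
Let $D\le cN/\ln N$, and let $\psi_i:[-1,1]\to\R^D$, $i\in\NN$, be bounded
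Borel maps. Then there are $x^+,x^-\in K$ with $\|x^+-x^-\|_\infty\ge1$ such
that, for each $x\in\{x^+,x^-\}$, some set $S\subset\NN$ with
$|S|\le\alpha N$ satisfies $|C_ix|\le1$ for all $i\notin S$ and
\begin{equation}\label{eq:sum}
\sum_{i\in\NN}\mu(\psi_i)\in\sum_{i\notin S}\psi_i(C_ix)
+\sum_{i\in S}\co\psi_i([-1,1]).
\end{equation}
\QEDB
\end{thm}

\begin{rem}
The state encodes a polynomial of degree $\ell$ on a sphere, and each sensor
reads its value at one point. The states used by the adversary oscillate
$\ell$ times along a hidden direction. Gaussian smoothing damps such an
oscillation by a factor $\ee^{-\Omega(\ell^2)}$. Hence $\ell$ of order
$\sqrt{\ln N}$ suffices to make any $O(\ln N)$ readings look independent,
after a few are altered, and this small degree keeps $n$ small. A second group
of attacked sensors then cancels the remaining fluctuation of the sum exactly.
\QEDB
\end{rem}

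\begin{IEEEproof}
The plant is constructed in Appendix~\ref{ap:plant}, and \eqref{eq:sum} is
proved in Appendix~\ref{ap:cancel}.
\end{IEEEproof}

For this plant we always take $q=\lfloor\alpha N\rfloor$. After increasing
$N_0$, we have $n\le N-2q$, so Assumption~\ref{as:red} holds.

Spreading the sums over several rounds does not reduce their total number.
Consider a deterministic protocol that, in round $k$, chooses locally bounded
Borel maps $\psi_i^k:\R\to\R^{D_k}$ as a function of the earlier results, and
obtains the result $\int_{k-1}^k\sum_i\psi_i^k(y_i(t))\,dt$. After finitely
many rounds it outputs an arbitrary function of the results.

\begin{cor}\label{cor}
On the plant of Theorem~\ref{th:sum}, every such protocol that always has
$\sum_kD_k\le cN/\ln N$ makes an error of at least $1/2$ in the maximum norm,
for some $x\in K$ and some attack satisfying Assumption~\ref{as:q}. \QEDB
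\end{cor}

\begin{IEEEproof}
Feed the protocol the result $\sum_i\mu(\psi_i^k)$ in every round. This
determines all the maps and the output. Apply Theorem~\ref{th:sum} to the
stacked maps $\psi_i=(\psi_i^k)_k$. For either state $x^\pm$, let each sensor
in $S$ divide every round among finitely many readings, in the proportions of
its convex combination in \eqref{eq:sum}. By induction on $k$, the protocol
obtains the results that we fed it. Its output is therefore the same for $x^+$
and $x^-$.
\end{IEEEproof}

\section{Lower Bound for Distributed Observers}\label{sec:main}

\subsection{Class of Observers Considered}

We return to \eqref{eq:obs}. Set-valued maps are allowed so that signum terms,
understood in the sense of Filippov, are covered.

\begin{assum}\label{as:reg}
The map $h$ is continuous. Each $F_i$ is upper semicontinuous with nonempty
compact convex values, and is locally one-sided Lipschitz: for each bounded
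subset of $\R^D$ there is $L\ge1$ such that
\[
(\xi-\xi')^T(f-f')\le L\|\xi-\xi'\|^2
\]
for all $\xi,\xi'$ in that subset, $|z|\le1$, $f\in F_i(z,\xi)$, and
$f'\in F_i(z,\xi')$. \QEDB
\end{assum}

Every locally Lipschitz function qualifies as $F_i$. The next assumption says
that bounded readings, consistent or not, keep the blended dynamics ultimately
bounded.

\begin{assum}[Dissipativity]\label{as:diss}
There are $R_0>0$ and a $C^1$ function $V:\R^D\to\R$, with $V(\xi)\to\infty$
as $\|\xi\|\to\infty$, such that $\nabla V(\xi)^T\sum_if_i<0$ whenever
$\|\xi\|\ge R_0$, $|z_i|\le1$, and $f_i\in F_i(z_i,\xi)$ for all $i$. \QEDB
\end{assum}

We call the observer \emph{resilient on $K$ with accuracy $\eta$} if, for each
compact set of initial observer states, there are $T$ and $\gamma^*$ such that
all solutions starting in that set satisfy
\[
\|\hat x_i(t)-x\|_\infty\le\eta,\qquad t\ge T,\quad i\in\NN,
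\]
for all $\gamma>\gamma^*$, $x\in K$, and attacks satisfying
Assumption~\ref{as:q}.

For a plant \eqref{eq:plant} that satisfies Assumption~\ref{as:red} and has a
common basis, the observer of \cite{LKS} belongs to this class. In the
coordinates of that basis, its local terms are signum functions that are
nonincreasing in $\xi$. They satisfy Assumptions~\ref{as:reg} and
\ref{as:diss} with $V=\|\xi\|^2$. The proof of \cite[Theorem~2]{LKS} gives
resilience with a time $T$ that does not depend on $\gamma$.

Although feedback can generate infinitely many sums, dissipativity lets the
adversary confine the observer to $D$ of them.

\begin{lem}\label{le:zero}
Under Assumptions~\ref{as:reg} and \ref{as:diss}, there are $\xi^0\in\R^D$ and
bounded Borel maps $\psi_i$ with $\psi_i(y)\in F_i(y,\xi^0)$ for all
$y\in[-1,1]$ and $\sum_i\mu(\psi_i)=0$. \QEDB
\end{lem}

\begin{IEEEproof}
Let $\bar F(\xi)$ be the set of all sums $\sum_i\mu(\psi_i)$ over Borel
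selections $\psi_i$ of $F_i(\cdot,\xi)$. By the standard properties of the
Aumann integral \cite[Ch.~8]{AF}, this set is nonempty, compact and convex,
and its support function is
\[
s(u,\xi)=\sum_i\int\max_{f\in F_i(y,\xi)}u^Tf\ \mu(dy).
\]
The function $s$ is convex in $u$ and, by Fatou's lemma, upper semicontinuous
in $\xi$.

Suppose that $0\notin\bar F(\xi)$ throughout the ball $\|\xi\|\le R_0$. Each
point of the ball then has a vector $u$ such that $s(u,\cdot)<0$ near that
point. A partition of unity gives a continuous field $u(\xi)$ with
$s(u(\xi),\xi)<0$ on the ball. This field has no zero, so its Brouwer degree
is $0$. On the boundary sphere, Assumption~\ref{as:diss} gives
$s(\nabla V(\xi),\xi)<0$. The segment between $u(\xi)$ and $\nabla V(\xi)$
therefore avoids $0$ there, and $\nabla V$ has degree $0$ as well. This
contradicts Krasnosel'skii's theorem \cite{Amann}: if a $C^1$ function tends
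to infinity at infinity and has no critical point with $\|\xi\|\ge R_0$, then
its gradient has degree $1$ on the ball of radius $R_0$.
\end{IEEEproof}

\subsection{Attack That Freezes the Network}

The point $\xi^0$ is an equilibrium of the blended dynamics averaged over
readings that have nothing to do with the state. Theorem~\ref{th:sum} allows
the adversary to reproduce that average while most of the sensors tell the
truth.

\begin{thm}\label{th:main}
Consider the plant of Theorem~\ref{th:sum} and an observer \eqref{eq:obs}
that satisfies Assumptions~\ref{as:reg} and \ref{as:diss}, with
$D\le cN/\ln N$. There are $x\in K$ and $\xi^0\in\R^D$ with the following
property. For every connected graph and every $T>0$, there exist an attack
satisfying Assumption~\ref{as:q}, an initial value $z(0)\in[-1,1]^N$, and
$\gamma^*$ such that, for all $\gamma>\gamma^*$, every solution with
$\xi_i(0)=\xi^0$, $i\in\NN$, satisfies
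\[
\|\hat x_i(t)-x\|_\infty\ge0.4,\qquad 0\le t\le T,\quad i\in\NN.
\]
In particular, the observer is not resilient on $K$ with accuracy $1/3$. \QEDB
\end{thm}

\begin{IEEEproof}
Take $\xi^0$ and $\psi_i$ from Lemma~\ref{le:zero}, and apply
Theorem~\ref{th:sum}. One of the two states, call it $x$, has
$\|h(\xi^0)-x\|_\infty\ge1/2$. By \eqref{eq:sum}, there are finitely many
readings $y_{ik}\in[-1,1]$ and weights $p_{ik}>0$ with $\sum_kp_{ik}=1$ such
that
\begin{equation}\label{eq:bal}
\sum_{i\notin S}\psi_i(C_ix)+\sum_{i\in S}\sum_kp_{ik}\psi_i(y_{ik})=0.
\end{equation}
Since $h$ is continuous, it suffices to keep all $\xi_i$ within a given
distance $\epsilon\in(0,1)$ of $\xi^0$.

Fix $\tau\in(0,1)$. For $i\notin S$, let $z_i^\circ\equiv C_ix$. For $i\in S$,
let $z_i^\circ$ be a continuous, piecewise linear, $\tau$-periodic function
with values in $[-1,1]$ that rests at $y_{ik}$ for a fraction $(1-\tau)p_{ik}$
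of each period. The signals
\begin{equation}\label{eq:attack}
a_i=z_i^\circ+\dot z_i^\circ/l_i-C_ix
\end{equation}
vanish for $i\notin S$, and they give $z=z^\circ$ if $z(0)=z^\circ(0)$.

Below, the constants in $O(\cdot)$ do not depend on $\tau$, $\gamma$, or $t$.
Let $\phi_i(t)=\psi_i(z_i^\circ(t))$ and $\bar\phi=\frac1N\sum_i\phi_i$, and
let $M$ bound the norm of the stacked vector $(\phi_i)_i$. By \eqref{eq:bal},
the mean $\phi_0$ of $\bar\phi$ over a period is $O(\tau)$. The function
$r(t)=\int_0^t(\bar\phi-\phi_0)$ is $\tau$-periodic, so it is $O(\tau)$ too.
Define
\[
\zeta_i=\xi_i-\xi^0,\qquad e_i=\zeta_i-r,\qquad
\tilde\zeta_i=\zeta_i-\frac1N\sum_j\zeta_j,
\]
and write $\zeta,e,\tilde\zeta$ for the stacked vectors. Let
$f_i\in F_i(z_i,\xi_i)$ be the selection along a solution. Since
$\sum_ie_i^T(\phi_i-\bar\phi)=\sum_i\tilde\zeta_i^T\phi_i$, we have
\begin{align}
\frac12\frac{d}{dt}\|e\|^2\le{}&\sum_ie_i^T(f_i-\phi_i+\phi_0)\nonumber\\
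&+M\|\tilde\zeta\|-\gamma\lambda_2\|\tilde\zeta\|^2.\label{eq:key}
\end{align}
The second line is at most $M^2/(4\gamma\lambda_2)$. As long as
$\|\zeta\|\le1$, the $f_i$ are bounded. Since $\phi_i\in F_i(z_i,\xi^0)$,
Assumption~\ref{as:reg} then bounds the first line by
$L\|\zeta\|^2+O(\tau)\le2L\|e\|^2+O(\tau)$. From $e(0)=0$ and Gronwall's
inequality,
\[
\|\zeta(t)\|^2=O\big(\ee^{4LT}(\tau+1/\gamma)\big)
\]
up to time $T$ or until $\|\zeta\|$ reaches $1$. Choose $\tau$ so small and
$\gamma^*$ so large that this bound is below $\epsilon^2$. Then $\|\zeta\|$
does not reach $1$, and the bound holds on all of $[0,T]$.
\end{IEEEproof}

\begin{rem}
The graph plays no role, so even all-to-all communication does not help. The
theorem also allows a different observer for each $K$, and it places no limit
on the precision of the messages or on the cost of evaluating $F_i$ and $h$.
\QEDB
\end{rem}

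\subsection{Special Case: Contractive Blended Dynamics}

Theorem~\ref{th:main} uses one particular initial condition and a finite
horizon. Both restrictions disappear when the blended dynamics is contractive,
which is a standard hypothesis for initialization-free design \cite{LS21}.
Suppose that $h$ is continuous, that $F_i=\{f_i\}$ with $f_i$ globally
Lipschitz in $(z_i,\xi)$, and that some $P>0$ satisfies
\begin{equation}\label{eq:contr}
(\xi-\xi')^TP\sum_i\big(f_i(z_i,\xi)-f_i(z_i,\xi')\big)\le-\|\xi-\xi'\|^2
\end{equation}
for all $\xi,\xi'\in\R^D$ and $z\in[-1,1]^N$.

\begin{thm}\label{th:contr}
Consider such an observer for the plant of Theorem~\ref{th:sum}, with
$D\le cN/\ln N$, on any connected graph. There exist $x\in K$, a periodic
attack satisfying Assumption~\ref{as:q}, and $\gamma^*$ such that, for all
$\gamma>\gamma^*$ and every initial condition,
\[
\liminf_{t\to\infty}\|\hat x_i(t)-x\|_\infty\ge0.4,\qquad i\in\NN.
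\]
\QEDB
\end{thm}

\begin{IEEEproof}
Assumptions~\ref{as:reg} and \ref{as:diss} hold with $V=\xi^TP\xi$. A linear
change of the coordinates of $\xi$ preserves the coupling, so we may take
$P=I$, with a positive factor on the right of \eqref{eq:contr}. Use $\xi^0$,
$x$, and the attack \eqref{eq:attack} from the previous proof. Now
$\phi_i=f_i(z_i^\circ,\xi^0)$, and $z-z^\circ$ tends to zero from every
$z(0)$.

Let $\bar\zeta$ be the average of the $\zeta_i$. Replacing every $\zeta_i$ by
$\bar\zeta$ in the sum below changes it by $O(\|\zeta\|\|\tilde\zeta\|)$, by
the Lipschitz bound. Thus \eqref{eq:contr} and
$\|\zeta\|^2=N\|\bar\zeta\|^2+\|\tilde\zeta\|^2$ give $\lambda,L'>0$ with
\[
\sum_i\zeta_i^T\big(f_i(z_i^\circ,\xi^0+\zeta_i)-\phi_i\big)
\le-\lambda\|\zeta\|^2+L'\|\zeta\|\|\tilde\zeta\|.
\]
The first line of \eqref{eq:key} differs from this sum by
$O\big((\tau+\|z-z^\circ\|)(1+\|\zeta\|)\big)$. For large $\gamma$, Young's
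inequality absorbs the terms linear in $\|\zeta\|$ or $\|\tilde\zeta\|$, as
well as the cross term, and gives
\[
\frac12\frac{d}{dt}\|e\|^2\le-\frac\lambda4\|e\|^2+O(\tau+1/\gamma)+o(1),
\]
where $o(1)$ vanishes as $t\to\infty$. Hence
$\limsup_t\|\zeta(t)\|^2=O(\tau+1/\gamma)$, and the continuity of $h$
completes the proof.
\end{IEEEproof}

\section{Tightness of the Result}\label{sec:ex}

The first example shows that the bound cannot be raised by more than a factor
$O(\ln N)$. It is the compression idea of \cite{MT}, written in the form
\eqref{eq:obs}.

\begin{prop}\label{pr:upper}
Let \eqref{eq:plant} satisfy Assumption~\ref{as:red}. For each compact $K$
and $\eta>0$, there is a globally Lipschitz observer \eqref{eq:obs} with
$D=n+2q$ that satisfies \eqref{eq:contr} and is resilient on $K$ with
accuracy $\eta$. \QEDB
\end{prop}

\begin{IEEEproof}
Let $C$ be the matrix with rows $C_i$. A generic $H\in\R^{D\times N}$ is
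injective on each of the finitely many subspaces
$\{Cx+a:\operatorname{supp}a\subset I\}$, $|I|=2q$. By
Assumption~\ref{as:red}, $x$ is a linear function of $H(Cx+a)$ on each of
them. Thus $H(Cx+a)\mapsto x$, for $a$ with at most $q$ nonzero entries, is
well defined and Lipschitz. Let $h$ be a Lipschitz extension of it.

Put $f_i=NH_i\operatorname{sat}(z_i)-\xi_i$, where $H_i$ is column $i$ of $H$
and the saturation level exceeds all $|C_jx|$ with $x\in K$. The disagreement
among the $\xi_i$ is $O(1/\gamma)$ plus a decaying term. Their average obeys
$\dot{\bar\xi}=H\operatorname{sat}(z)-\bar\xi$. So $\bar\xi$ equals, up to a
decaying term, $H$ times a filtered copy of $\operatorname{sat}(z)$. The
unattacked entries of this copy converge to $C_ix$. All these estimates are
uniform in the attack, and the claim follows since $h$ is Lipschitz.
\end{IEEEproof}

The second example shows that Assumption~\ref{as:diss} cannot be omitted from
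Theorem~\ref{th:main}. It is an exhaustive search of $K$ whose counter runs
forever if no candidate fits the readings.

\begin{prop}\label{pr:sweep}
Let \eqref{eq:plant} satisfy Assumption~\ref{as:red}. For each compact $K$
and $\eta>0$, there is an observer \eqref{eq:obs} with $D=n+1$ that satisfies
Assumption~\ref{as:reg} and is resilient on $K$ with accuracy $\eta$. \QEDB
\end{prop}

\begin{IEEEproof}
By Assumption~\ref{as:red}, there is $\delta>0$ such that
$\|v\|_\infty>\eta/2$ implies $|C_iv|\ge3\delta$ for at least $2q+1$ indices.
Choose a Lipschitz $1$-periodic curve $\sigma:\R\to\R^n$ such that each
$x\in K$ has a $\theta^*$ with $\max_i|C_i(x-\sigma(\theta^*))|\le\delta/2$.
Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $0$ on $[-\delta,\delta]$ and to
$1$ outside $(-2\delta,2\delta)$. With $\xi_i=(\theta_i,\hat x_i)$ and
$\epsilon>0$, set
\[
f_i=\Big(\chi\big(z_i-C_i\sigma(\theta_i)\big)-\frac{q+1/2}{N},\
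\epsilon\big(\sigma(\theta_i)-\hat x_i\big)\Big).
\]
After a transient, uniform in the attack, the disagreement is $O(1/\gamma)$.
Let $\bar\theta$ be the average of the $\theta_i$. For large $\gamma$, the
argument of $\chi$ at each unattacked node is then within $\delta/2$ of
$C_i(x-\sigma(\bar\theta))$.

Call $\theta$ bad if $\|\sigma(\theta)-x\|_\infty>\eta/2$. At bad points,
$N\dot{\bar\theta}\ge1/2$, while $N\dot{\bar\theta}\le-1/2$ at
$\theta^*+\mathbb Z$. So $\bar\theta$ never gains more than $1$, and it
crosses bad points only upward. The total time spent at bad points after the
transient is therefore at most $2N$. The average of the $\hat x_i$ is a
low-pass filtered copy of $\sigma(\bar\theta)+O(1/\gamma)$. Its error is at
most $\eta/2+O(\epsilon)+O(1/\gamma)$ plus a uniformly decaying term. Take
$\epsilon$ small and $\gamma$ large.
\end{IEEEproof}

\section{Conclusion}

The message size $D=n$ of the distributed median observer does not extend to
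plants without a common basis, at least within the class of
Section~\ref{sec:main}. For the plants constructed here, the least message
size in that class lies between $cN/\ln N$ and $n+2q$, although
$n=N^{o(1)}$. Up to the logarithm, nonlinearities and feedback gain nothing
over a linear compression of all the readings. We do not know whether the
logarithm can be removed, or whether $n$ can be made polylogarithmic in $N$.
Observers with additional private states, and observers whose local dynamics
grow with the coupling gain, are not covered by Theorems~\ref{th:main} and
\ref{th:contr}.

\appendix

\subsection{Construction of the Plant}\label{ap:plant}

Throughout the appendix, $N$ is large in terms of $\alpha$. Put
\[
\beta=\alpha/50,\qquad R=\beta^{-1/2},\qquad \omega_0=2\sqrt{\ln N}.
\]
Let $p$ be the least even integer with $p\ge2\ln N$, and let
$m=\lceil24p^2\ln N\rceil$. Fix a real even Schwartz function $k$ whose
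Fourier transform $\int k(s)\ee^{-\mathrm i\omega s}ds$ takes values in
$[0,1]$ and equals $1$ on $[-1,1]$. Put $k_0(s)=\omega_0k(\omega_0s)$. Let
$\ell$ be the least even integer with
\begin{equation}\label{eq:ell}
\ell\ge\pi R\omega_0\big(\|k'\|_{L^1}+2\|k\|_\infty\big)/\beta.
\end{equation}
The homogeneous polynomials of degree $\ell$ on $\R^m$ form a space of
dimension $n\le m^\ell$. Since $\ell=O(\sqrt{\ln N})$ and $m=O(\ln^3N)$, the
bound on $n$ in Theorem~\ref{th:sum} holds.

Choose $u_1,\dots,u_N$ independently and uniformly on the unit sphere of
$\R^m$. A nonzero homogeneous polynomial vanishes only on a null set of the
sphere, so almost surely the evaluations at any $n$ of these points are
linearly independent. Also, for $i\ne j$,
\[
\Pr\big[|u_i^Tu_j|>1/(2p)\big]\le2\ee^{-m/(8p^2)}\le2N^{-3}.
\]
We can therefore fix points with independent evaluations and with
$|u_i^Tu_j|\le1/(2p)$ for all $i\ne j$.

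Identify a polynomial with the vector $x\in\R^n$ of its values at
$u_1,\dots,u_n$, and let $C_ix$ be its value at $u_i$. In particular, $C_1x$
is the first coordinate of $x$. Let $\mathsf T_\ell$ be the Chebyshev
polynomial, $\mathsf T_\ell(\cos\theta)=\cos\ell\theta$. It contains only even
powers, so for each $w\in\R^m$ the function
$u\mapsto\mathsf T_\ell(u^Tw/R)$ agrees on the sphere with a homogeneous
polynomial $x(w)$ of degree $\ell$. Thus
\[
C_ix(w)=\mathsf T_\ell(u_i^Tw/R).
\]
Define the compact set $K=\{x(w):\|w\|^2\le100m\}$.

\begin{lem}\label{le:hide}
Let $w$ be a standard Gaussian vector in $\R^m$. There are random variables
$Y_1,\dots,Y_N\in[-1,1]$, defined jointly with $w$ and with laws absolutely
continuous with respect to $\mu$, such that
\begin{enumerate}
\item[(a)] $\Pr[Y_i\ne C_ix(w)]\le2\beta$ for all $i$;
\item[(b)] $|\Pr[Y_i\in E]-\mu(E)|\le1/N$ for all $i$ and all Borel sets $E$;
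\item[(c)] for $I\subset\NN$ with $|I|\le p$ and bounded Borel functions $g_i$,
\[
\Big|\E\prod_{i\in I}g_i(Y_i)\Big|
\le\prod_{i\in I}\big(|\mu(g_i)|+\|g_i\|_\infty/N\big).
\]
\end{enumerate}
\QEDB
\end{lem}

\begin{IEEEproof}
Divide $[0,\pi]$ into $\ell$ equal intervals. On the $j$-th one, the map
$\theta\mapsto\cos\ell\theta$ has an inverse $\theta_j(y)$, and it sends the
uniform distribution to $\mu$. For $s\in\R$, define
\begin{align*}
W_s(\theta)&=k_0(s-R\cos\theta)\,R\sin\theta,\\
\Delta_s(y)&=\frac\pi\ell\sum_{j=1}^\ell W_s(\theta_j(y))
-\int_0^\pi W_s(\theta)\,d\theta.
\end{align*}
Then $\mu(\Delta_s)=0$. Since $\Delta_s(y)$ is the error of a Riemann sum,
\eqref{eq:ell} gives
\[
|\Delta_s(y)|\le\frac\pi\ell\int_0^\pi|W_s'|
\le\frac{\pi R}\ell\big(\|k_0'\|_{L^1}+2\|k_0\|_\infty\big)\le\beta.
\]
Let $\kappa(s)=(1-\beta)\mathbf 1_{|s|\le R}$. Let $Q_s$ consist of an atom of
mass $\kappa(s)$ at $\mathsf T_\ell(s/R)$, together with the density
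\[
1-\kappa(s)-(1-\beta)\Delta_s(y)\ge0
\]
with respect to $\mu$. This is a probability measure on $[-1,1]$. Given $w$,
draw the $Y_i$ independently from $Q_{Z_i}$, where $Z_i=u_i^Tw$. Absolute
continuity holds because $Z_i$ is standard Gaussian, and (a) follows from
$\Pr[|Z_i|>R]\le R^{-2}=\beta$.

Let $g$ be a bounded Borel function with $\mu(g)=0$, and put
$G(s)=g(\mathsf T_\ell(s/R))$ for $|s|\le R$ and $G(s)=0$ otherwise.
Substituting $R\cos\theta$ in the convolution integral gives
\[
(G*k_0)(s)=\int_0^\pi g(\cos\ell\theta)W_s(\theta)\,d\theta=\mu(g\Delta_s).
\]
Consequently, the function $Qg(s):=\int g\,dQ_s$ equals
$(1-\beta)(G-G*k_0)(s)$. Let $\varphi$ be the centered Gaussian density of
variance $1/2$, whose Fourier transform is $\ee^{-\omega^2/4}$. By Fourier
inversion,
\begin{align*}
\|Qg*\varphi\|_\infty&\le\|G\|_{L^1}\|\varphi-k_0*\varphi\|_\infty\\
&\le\frac{R\|g\|_\infty}{\pi}\int_{|\omega|>\omega_0}\ee^{-\omega^2/4}d\omega
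\le\frac{4R\|g\|_\infty}{\pi\omega_0N}.
\end{align*}
For large $N$ this is at most $\|g\|_\infty/(2N)$. Applying it to $g-\mu(g)$,
we obtain, for every bounded Borel function $g$,
\begin{equation}\label{eq:smooth}
\|Qg*\varphi-\mu(g)\|_\infty\le\|g\|_\infty/N.
\end{equation}

If $|I|\le p$, Gershgorin's theorem shows that the covariance matrix of
$(Z_i)_{i\in I}$ has all eigenvalues at least $1/2$. Hence this vector has the
law of $Z'+Z''$, where $Z'$ is Gaussian and $Z''$ is independent of $Z'$, with
independent coordinates of density $\varphi$. It follows that
\[
\E\prod_{i\in I}g_i(Y_i)=\E\prod_{i\in I}(Qg_i*\varphi)(Z_i').
\]
With \eqref{eq:smooth}, this proves (c), and the case $|I|=1$ proves (b).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:sum}}\label{ap:cancel}

Put $b=\beta/4$, $\delta=b^2/(\ee^4p)$, and $c=\beta^4/(48\ee^4)$. Since
$p\le3\ln N$, the hypothesis on $D$ gives $D\le\beta^2\delta N$. Define
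\[
X_i=\psi_i-\mu(\psi_i),\qquad \Gamma_i=\co X_i([-1,1]).
\]
Then $0\in\Gamma_i$, and \eqref{eq:sum} says that
$0\in\sum_{i\notin S}X_i(C_ix)+\sum_{i\in S}\Gamma_i$. For a bounded Borel
function $\rho$ and $t>0$, we have
\begin{equation}\label{eq:hull}
\rho\ge0,\ \mu(\rho)\le t\quad\Longrightarrow\quad\mu(\rho X_i)\in t\Gamma_i.
\end{equation}
Let $w$ and $Y_i$ be as in Lemma~\ref{le:hide}.

\emph{Step 1: Normalization.} Let $d\le D$ be the dimension of the smallest
subspace that contains $X_i(y)$ for all $i$ and $\mu$-almost all $y$. Redefine
$X_i$ to be $0$ wherever it leaves this subspace. This can only shrink
$\Gamma_i$, and almost surely it does not change $X_i(Y_i)$. We may thus work
in $\R^d$.

We use the normalization of Lewis \cite{Lewis}; if $d=0$, there is nothing to
normalize. The function $\Theta\mapsto\sum_i\mu(\|\Theta X_i\|)$ is a norm on
$d\times d$ matrices, so $\sum_i\mu(\|\Theta X_i\|)-\ln|\det\Theta|$ has a
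minimum over invertible $\Theta$. Replace $X_i$ by $\Theta X_i$ for a
minimizer, which does not affect the inclusion to be proved. Let
$U_i=X_i/\|X_i\|$, with $U_i=0$ where $X_i=0$. The first-order condition at
the minimum and its trace are
\begin{equation}\label{eq:lewis}
\sum_i\mu(X_iU_i^T)=I_d,\qquad\sum_i\mu(\|X_i\|)=d.
\end{equation}

\emph{Step 2: Truncation.} Let $\pi_i=\mu(\{\|X_i\|>\delta\})$, so that
$\sum_i\pi_i\le d/\delta$. Define
\[
J=\{i:\pi_i\le\beta\},\qquad J'=\{i\in J:\|X_i(Y_i)\|\le\delta\}.
\]
By Lemma~\ref{le:hide}(b), $\Pr[i\notin J']\le\pi_i/\beta+1/N$ for every $i$.
Hence
\begin{equation}\label{eq:drop}
\E|\NN\setminus J'|\le d/(\beta\delta)+1\le2\beta N.
\end{equation}
Put $\hat X_i=X_i\mathbf 1_{\|X_i\|\le\delta}$ and
$v=\sum_{i\in J}\big(\hat X_i(Y_i)-\mu(\hat X_i)\big)$.

\emph{Step 3: Moments.} We claim that every unit vector $u\in\R^d$ satisfies
\begin{equation}\label{eq:mom}
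\E(u^Tv)^p\le\ee^2(b/\ee)^p.
\end{equation}
Let $g_i=u^T(\hat X_i-\mu(\hat X_i))$ for $i\in J$. Then $\mu(g_i)=0$,
$\|g_i\|_\infty\le2\delta$, and, by \eqref{eq:lewis},
\[
\sum_{i\in J}\mu(g_i^2)\le\delta\sum_i\mu\big((u^TX_i)(u^TU_i)\big)=\delta.
\]
Each term in the multinomial expansion of $(u^Tv)^p$ involves at most $p$
indices, so Lemma~\ref{le:hide}(c) applies to it. Write
$A_{ij}=|\mu(g_i^j)|+(2\delta)^j/N$ for $j\ge1$. For every $t>0$, we get
\[
\E(u^Tv)^p\le\frac{p!}{t^p}\prod_{i\in J}
\Big(1+\sum_{j\ge1}\frac{A_{ij}t^j}{j!}\Big),
\]
because the bound on the expansion is $p!$ times the coefficient of $t^p$ in
this product. Take $t=\sqrt{p/\delta}$. Then $2t\delta=2b/\ee^2\le1$. Using
$|\mu(g_i^j)|\le(2\delta)^{j-2}\mu(g_i^2)$ for $j\ge2$, we find
\[
\sum_{i\in J}\sum_{j\ge1}\frac{A_{ij}t^j}{j!}\le t^2\delta+(\ee-1)\le p+2.
\]
Thus $\E(u^Tv)^p\le p^pt^{-p}\ee^{p+2}=\ee^2(\ee\sqrt{p\delta})^p$, which is
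\eqref{eq:mom}.

\emph{Step 4: Fractional cancellation.} By \eqref{eq:lewis}, every vector
$v_0\in\R^d$ equals $\sum_i\mu\big((U_i^Tv_0)X_i\big)$. For $v_0=v$, separate
the part with large coefficients:
\[
v'=\sum_i\mu\big((U_i^Tv)\mathbf 1_{|U_i^Tv|>b}\,X_i\big).
\]
Since $|s|\mathbf 1_{|s|>b}\le b^{1-p}s^p$, equations \eqref{eq:lewis} and
\eqref{eq:mom} give
\[
\E\|v'\|\le d\,b\,\ee^{2-p}\le b\ee^2/N.
\]
Therefore $\|v'\|\le b$ with probability at least $1-\ee^2/N$.

Assume that this event occurs. Representing $v'$ in the same way, we obtain
$v=\sum_i\mu(\rho_iX_i)$ with
\[
\rho_i=(U_i^Tv)\mathbf 1_{|U_i^Tv|\le b}+U_i^Tv',\qquad|\rho_i|\le2b.
\]
Since $\mu(X_i)=0$, it follows from \eqref{eq:hull} that
\[
-v=\sum_i\mu\big((2b-\rho_i)X_i\big)\in\beta\sum_i\Gamma_i.
\]
Likewise, $-\mu(\hat X_i)=\mu(X_i\mathbf 1_{\|X_i\|>\delta})\in\beta\Gamma_i$
for $i\in J$. As $\sum_{i\in J'}X_i(Y_i)=v+\sum_{i\in J}\mu(\hat X_i)$, there
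are $v_i\in\Gamma_i$ with
\begin{equation}\label{eq:frac}
\sum_{i\in J'}X_i(Y_i)+2\beta\sum_{i\in\NN}v_i=0.
\end{equation}

\emph{Step 5: Rounding.} This is the usual Shapley--Folkman argument. Let
$t_0=2\beta/(1+2\beta)$, and consider the polytope of all $s\in[0,1]^{J'}$
with
\[
\sum_{i\in J'}\big((1-s_i)X_i(Y_i)+s_iv_i\big)+\sum_{i\notin J'}t_0v_i=0.
\]
By \eqref{eq:frac}, it contains the point with all $s_i=t_0$. A vertex
minimizing $\sum_is_i$ has $\sum_is_i\le2\beta N$ and at most $d\le\beta N$
coordinates in $(0,1)$. It therefore has at most $3\beta N$ nonzero
coordinates. Let $S$ consist of these indices, the indices outside $J'$, and
the indices with $Y_i\ne C_ix(w)$.

In the displayed equation, the term of each index $i\in S$ lies in $\Gamma_i$.
The term of each $i\notin S$ is $X_i(Y_i)$, with $Y_i=C_ix(w)\in[-1,1]$. This
proves \eqref{eq:sum} for $x=x(w)$.

\emph{Step 6: Choice of the two states.} By \eqref{eq:drop},
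Lemma~\ref{le:hide}(a), and Markov's inequality, the indices outside $J'$ and
those with $Y_i\ne C_ix(w)$ number at most $40\beta N$ with probability at
least $0.9$. In that case, $|S|\le43\beta N\le\alpha N$. Also, $x(w)\in K$
with probability at least $0.99$. So, with probability at least
$0.89-\ee^2/N$, the state $x(w)$ lies in $K$ and has a set $S$ as required.

Finally, $\mu([1/2,1])=\mu([-1,-1/2])=1/3$. By Lemma~\ref{le:hide}(a) and
(b), each of the events $C_1x(w)\ge1/2$ and $C_1x(w)\le-1/2$ has probability
at least $1/3-2\beta-1/N>0.3$. Both therefore intersect the preceding event.
This yields $x^+$ and $x^-$ whose first coordinates differ by at least $1$,
and completes the proof.

\end{document}
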